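# Exact Conversion Between Local Information Privacy and Local Differential Privacy, With Applications to Composition

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the optimal conversion between $(\epsilon,\delta)$ local information privacy (LIP) and $(\epsilon',\delta')$ local differential privacy (LDP) on finite alphabets. For every prior on at least three symbols, the whole trade-off between $\epsilon'$ and $\delta'$ has a closed form in both directions, and it involves only the smallest prior mass. We then consider $n$ adaptive releases. We find their exact LDP curve for pure LIP on at least four symbols, and for $\delta\le 1/(e^\epsilon+2)$ on at least $2(1+e^\epsilon)$ symbols. We also sharpen the composition bound for pure LIP. For equal budgets and $n\ge2$, the new bound is attained if and only if some set of symbols has a prescribed mass, a condition that is NP-hard to decide. Finally, when no prior mass exceeds $\min\{1/(1+e^\epsilon),1/4\}$, we find the approximate LIP budget of $n$ adaptive $\epsilon$-LIP releases to within $O(\ln n)$. If some mass is below $1/(1+e^\epsilon)$, adaptivity increases this budget by at least order $\sqrt n$.**

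***Index Terms*— Local information privacy, local differential privacy, hypothesis testing, composition.**

## I. Introduction

Users who do not trust a data collector can randomize their records before reporting them. The usual guarantee in this setting is local differential privacy (LDP) [2], [3], which compares the output distributions of any two inputs. When the distribution of the data is known, one can instead compare the posterior with the prior. This leads to information privacy [4] and to its local version, LIP [5]. A system calibrated under one notion may be audited under the other, often after many releases. Any slack in the conversion must then be paid for with extra noise.

Jiang, Seif, Tandon and Li [1] established the basic relationships. Let $P_{\min}$ be the smallest prior mass. Their Theorem 1 expresses the pure LDP level of $\epsilon$-LIP mechanisms as an optimization problem, which their Proposition 1 bounds by
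$$\min\Big\{2\epsilon,\ \ln\frac{e^\epsilon-1+P_{\min}}{P_{\min}}\Big\}.\tag{1}$$
They also show that $\epsilon$-LDP implies $\ln(P_{\min}+(1-P_{\min})e^\epsilon)$-LIP. For approximate privacy they give two rules that ignore the prior: $(\epsilon,\delta)$-LIP implies $(2\epsilon,(e^\epsilon+1)\delta)$-LDP, and $(\epsilon,\delta)$-LDP implies $(\epsilon,\delta)$-LIP. Their composition theorem converts to LDP, adds the budgets, and converts back.

Later work falls into two groups. The first relates pure guarantees, including asymmetric LIP [6] and one-sided bounds on the information density [7], [8]. The second bounds divergences, under pointwise maximal leakage [9] or in terms of mutual information [10]. Composition has also been studied when each release is recalibrated to the current posterior [11], whereas we keep the prior fixed, as in [1]. To our knowledge, neither the optimal $(\epsilon,\delta)$ conversion nor its behavior under repeated release has been determined.

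### A. Contributions

We prove four results, all for finite alphabets.

(1) We replace the main theorem of [1] and its approximate version by the exact conversion curve in both directions, for every prior on at least three symbols (Theorem 1). The underlying lemma also covers binary inputs and general convex constraints.

(2) We bound the LDP curve of adaptive composition, and show that the bound is exact under explicit conditions on the prior (Theorem 2). For pure LIP, four symbols suffice.

(3) We improve the pure composition bound of [1] for every prior except the uniform binary one. For equal budgets we characterize when the new bound is attained (Theorem 3).

(4) For priors whose masses are all small, we find the first two asymptotic terms of the optimal approximate LIP budget under adaptive composition. We also separate adaptive from non-adaptive composition (Theorem 4).

Several ideas come from differential privacy. Composing through a dominating pair of distributions is the method of Kairouz, Oh and Viswanath [12]. Our pair is an asymmetric version of the one Ghazi and Issa [13] use for a joint privacy and total variation constraint; see also [14]. What is new is the region that LIP induces, and the fact that one LIP mechanism can realize it. The LDP-to-LIP half of Theorem 1 adapts the mixture identity from privacy amplification by subsampling [15]. Hardness of optimal composition [16] and a cost of adaptivity [17] are known for other privacy notions.

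### B. Paper Organization

Section II gives the definitions and the conversion for one release. Section III treats composability, and Section IV concludes. Proofs are in the appendices, and Table I collects the notation.

## II. Exact Relationships Between LIP and LDP

A user holds $X\in\mathcal X=\{1,\dots,K\}$, with prior masses $0<p_1\le\dots\le p_K$, so that $P_{\min}=p_1$. A mechanism $M$ has a finite output alphabet. Its output distribution on input $x$ is $M_x$, and $P_Y=\sum_xp_xM_x$. Throughout, $\epsilon>0$.

**TABLE I: List of Symbols**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $b$ | $e^\epsilon$ | $s$ | $\max\{p_1,\theta\}$ |
| $\beta$ | $e^\epsilon-1$ | $t$ | $\max\{p_2,\theta\}$ |
| $\theta$ | $1/(1+e^\epsilon)$ | $R$ | $1+\beta/s$ |
| $\tau$ | $1-e^{-\epsilon}(1-2\delta)$ | $R'$ | $1+\beta/t$ |

We will use the facts
$$\beta(1-\tau)=\tau-2\delta,\qquad R,R'\le b^2,\qquad s,t\le\tfrac12\ \text{ when }K\ge3.\tag{2}$$
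Note that $\ln R$ is the quantity in (1).

### A. Background on Privacy Definitions

For $\gamma\ge1$, the $E$-divergence is
$$E_\gamma(F\|G)=\max_S\,[F(S)-\gamma G(S)]=\sum_y\big(F(y)-\gamma G(y)\big)_+.$$
It is jointly convex and does not increase under post-processing.

*Definition 1 (LDP):* $M$ is $(\epsilon,\delta)$-LDP if $E_{e^\epsilon}(M_x\|M_{x'})\le\delta$ for all $x,x'$.

*Definition 2 (LIP):* $M$ is $(\epsilon,\delta)$-LIP if $E_{e^\epsilon}(M_x\|P_Y)\le\delta$ and $E_{e^\epsilon}(P_Y\|M_x)\le\delta$ for all $x$.

We omit $\delta$ when it is zero. The pure leakage $\mathcal L_{\rm LIP}(X;Y)$ is the largest value of $|\ln(M_x(y)/P_Y(y))|$ over inputs and possible outputs.

Definition 2 is the form in [1, Corollary 9]. Definition 5 of [1] allows $e^\epsilon\delta$ in the first inequality, and the two agree when $\delta=0$. Our closed forms refer to Definition 2, while Lemma 1 below applies to both.

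### B. The Testing Region of LIP

Call $\mathcal R\subseteq[0,1]^2$ a *privacy region* if it is convex, contains $(0,0)$, and is invariant under $(w,z)\mapsto(1-w,1-z)$. Say that $M$ *respects* $\mathcal R$ if $(P_Y(S),M_x(S))\in\mathcal R$ for all $x$ and $S$. Both versions of approximate LIP are constraints of this type, as is asymmetric LIP.

*Lemma 1:* Let $x\ne x'$ and $0\le v<u\le1$. The following are equivalent.

1. Some mechanism respecting $\mathcal R$ has an event $S$ with $M_x(S)=u$ and $M_{x'}(S)=v$.
2. For some $\lambda\in[p_x,1-p_{x'}]$, both $(w,u)$ and $(w,v)$ lie in $\mathcal R$, where $w=v+\lambda(u-v)$.

For LIP, the parameter $\lambda$ can be eliminated.

*Proposition 1 (Testing Region):* Let $K\ge3$ and $0\le\delta\le1/2$. Suppose $M$ is $(\epsilon,\delta)$-LIP, $x<x'$, and $u=M_x(S)>v=M_{x'}(S)$. Then $d=u-v$ satisfies
$$sd\le\beta v+\delta,\qquad td\le\beta(1-u)+\delta,\qquad d\le\tau.\tag{3}$$
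For $x>x'$, the same holds with $s$ and $t$ exchanged. Every pair $0\le v<u\le1$ satisfying (3) is attained with $(x,x')=(1,2)$.

Both statements are proved in Appendix A.

### C. Comparison Between LIP and LDP

Our main result is the following.

*Theorem 1 (Exact Relationship Between LIP and LDP):* Let $K\ge3$, $0\le\delta\le1/2$ and $\epsilon'\ge0$. The smallest $\delta'$ such that every $(\epsilon,\delta)$-LIP mechanism is $(\epsilon',\delta')$-LDP is
$$\delta'=\tau-\Big(\tau-\frac\delta s\Big)_+\min\Big\{1,\ \frac{s(e^{\epsilon'}-1)}{e^\epsilon-1}\Big\}.\tag{4}$$
Conversely, let $K\ge2$ and $0\le\delta\le1$. The smallest $\delta'$ such that every $(\epsilon,\delta)$-LDP mechanism is $(\epsilon',\delta')$-LIP is
$$\delta'=(1-p_1)\delta+\frac{1-\delta}{1+e^\epsilon}\Big(p_1+(1-p_1)e^\epsilon-e^{\epsilon'}\Big)_+.\tag{5}$$

The proof is in Appendix B. At $\delta=1/2$, formula (4) gives $\delta'=1$, so larger $\delta$ yields no LDP guarantee.

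Taking $\epsilon'=\ln R$ in (4) gives the rule
$$(\epsilon,\delta)\text{-LIP}\ \Longrightarrow\ \Big(\ln\big(1+\tfrac{e^\epsilon-1}{s}\big),\ \tfrac\delta s\Big)\text{-LDP}.\tag{6}$$
When $p_1>\theta$ and $\delta>0$, this improves both parameters in [1, Corollary 3]. For a uniform prior on four symbols and $\epsilon=2$, the pair $(4,\,8.39\delta)$ becomes $(3.28,\,4\delta)$. When $p_1\le\theta$, the two rules coincide. For $\delta=0$, Theorem 1 shows that (1), offered in [1] as a relaxation, is the exact pure LDP level whenever $K\ge3$.

For pure LIP, the gain lies in the rest of the curve. For example, any two rows of an $\epsilon$-LIP mechanism are within total variation $1-e^{-\epsilon}$. When $p_1\le\theta$, conversion through (1) gives only the larger value $\tanh\epsilon$.

*Remark 1 (Binary Inputs):* For $K=2$, Lemma 1 forces $\lambda=p_x$, and the exact region is (10) in Appendix A with this $\lambda$. In particular, the exact pure LDP level is $\ln(1+\beta/\max\{p_1,1-bp_1\})$, which is smaller than (1) when $p_1<\theta$.

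## III. Composability of LIP

Consider releases $Y_1,\dots,Y_n$ about the same $X$, each using fresh randomness. In an *adaptive* composition, the mechanism of round $i$ may depend on $Y_1,\dots,Y_{i-1}$. For every history, it must be $(\epsilon_i,\delta_i)$-LIP for the original prior. In a *non-adaptive* composition, which is the setting of [1], the mechanisms are fixed in advance. A subscript $i$ on a symbol means that it is evaluated at $(\epsilon_i,\delta_i)$.

### A. LDP Guarantee of Multiple Releases

Let $K\ge3$ and $\delta\le1/(e^\epsilon+2)$. The second condition is equivalent to $\delta\le\theta\tau$, so the numbers
$$g=\frac{s\tau-\delta}\beta,\qquad m=\frac{(1-s-t)\tau}\beta,\qquad g'=\frac{t\tau-\delta}\beta$$
are nonnegative. By (2), their sum is $1-\tau$. Define two distributions on five points:
$$F=\big(\delta/s,\ Rg,\ m,\ g',\ 0\big),\qquad G=\big(0,\ g,\ m,\ R'g',\ \delta/t\big).\tag{7}$$

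*Theorem 2 (Conversion Under Composition):* Let $K\ge3$, let $\delta_i\le1/(e^{\epsilon_i}+2)$ for all $i$, and put
$$\Delta_n(\epsilon')=\max\Big\{E_{e^{\epsilon'}}\big(\textstyle\bigotimes_iF_i\,\|\bigotimes_iG_i\big),\ E_{e^{\epsilon'}}\big(\bigotimes_iG_i\,\|\bigotimes_iF_i\big)\Big\}.$$
Every adaptive composition is $(\epsilon',\Delta_n(\epsilon'))$-LDP for all $\epsilon'\ge0$.

Suppose further that $r=1-p_1-p_2\ge\theta_i$ for all $i$. Then a single non-adaptive composition of $(\epsilon_i,2\delta_i)$-LIP mechanisms attains $\Delta_n(\epsilon')$ for all $\epsilon'$. These mechanisms are $(\epsilon_i,\delta_i)$-LIP, and so $\Delta_n$ is optimal, if for each $i$
$$\delta_i=0\qquad\text{or}\qquad e^{\epsilon_i}\Big(2-\frac{p_1}{s_i}-\frac{p_2}{t_i}\Big)\ge r.\tag{8}$$

The proof is in Appendix C. Since $p_1+p_2\le2/K$, we obtain the following.

*Corollary 1:* In Theorem 2, $\Delta_n$ is optimal for every prior if $K\ge4$ and all $\delta_i=0$. It is also optimal for every prior if $K\ge2(1+e^{\epsilon_i})$ for all $i$.

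We do not claim exactness when (8) fails, or for ternary priors with $r<\theta_i$.

### B. Pure LIP Leakage of Multiple Releases

Theorem 4 of [1] bounds the total leakage by $\ln(p_1+(1-p_1)\prod_iR_i)$. Our next result avoids the loss from converting twice.

*Theorem 3 (Pure Composition):* Let $K\ge2$ and all $\delta_i=0$. Label the rounds, regardless of their order in time, so that $\epsilon_1\le\dots\le\epsilon_n$. Every adaptive composition satisfies
$$\mathcal L_{\rm LIP}(X;Y_1^n)\le\ln\Psi,\qquad \Psi=1+\sum_{j=1}^n(e^{\epsilon_j}-1)\prod_{i<j}R_i.\tag{9}$$
A non-adaptive composition attains equality if there are sets $\mathcal A_1\supseteq\dots\supseteq\mathcal A_n$ in $\mathcal X$ with prior masses $s_1,\dots,s_n$.

For equal budgets, $\Psi=1+s(R^n-1)$. If also $n\ge2$, equality is attainable if and only if some subset of $\mathcal X$ has mass exactly $s$.

The proof is in Appendix D. Since $\Psi-1\le s_1(\prod_iR_i-1)$, the bound is strictly better than that of [1] unless the prior is uniform and binary. It is exact for every prior with $p_1\ge\theta_1$, because one may take all $\mathcal A_i=\{1\}$. For two releases with $\epsilon=2$ and a uniform prior on four symbols, it replaces $6.27$ by the exact value $5.18$.

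Unlike the conversions above, the exact pure leakage can depend on the subset sums of the prior.

*Corollary 2:* Given a rational prior, it is NP-hard to decide whether two $(\ln2)$-LIP releases can have total leakage $\ln6$.

### C. Approximate LIP Leakage and the Effect of Adaptivity

Let $\epsilon_n^{\rm ad}(\eta)$ be the smallest $\epsilon'$ such that every adaptive composition of $n$ $\epsilon$-LIP mechanisms is $(\epsilon',\eta)$-LIP. Define $\epsilon_n^{\rm na}(\eta)$ in the same way for non-adaptive compositions. Let $Q$ be the standard Gaussian tail function, and put
$$\mu=2\epsilon(1-e^{-\epsilon}),\qquad \sigma^2=4\epsilon^2\theta(e^\epsilon+e^{-\epsilon})-\mu^2.$$

*Theorem 4 (Advanced Composition):* Fix $\epsilon$, a prior with $p_K\le\min\{\theta,1/4\}$, and $\eta\in(0,1-p_1)$. As $n\to\infty$,
$$\epsilon_n^{\rm ad}(\eta)=n\mu+\sigma\sqrt n\,Q^{-1}\Big(\frac\eta{1-p_1}\Big)+O(\ln n).$$
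If $\eta<1-\theta$, then
$$\epsilon_n^{\rm na}(\eta)\le n\mu+\sigma\sqrt n\,Q^{-1}\Big(\frac\eta{1-\theta}\Big)+o(\sqrt n).$$

The proof is in Appendix E. The rate $\mu$ is strictly below $2\epsilon\tanh\epsilon$, the rate obtained by combining (1) with optimal DP composition [12].

When $p_1<\theta$ and $\eta<1-\theta$, the two budgets differ by at least order $\sqrt n$. In differential privacy, by contrast, a non-adaptive composition is already the worst case [12]. The reason is that a fixed LIP mechanism can separate a target symbol at the full rate from at most a $1-\theta$ fraction of the prior. An adaptive analyst first learns $X$, and then separates that one symbol from the target.

## IV. Conclusion

We obtained the optimal single-release conversion between LIP and LDP on finite alphabets. Under explicit conditions on the prior, we extended the conversion from LIP to LDP exactly to adaptive composition, and derived sharp composition bounds for LIP itself. Two questions remain open: the exact LDP curve outside the conditions of Theorem 2, and the exact approximate LIP curve at finite $n$.

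## Appendix A: Proof of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Write $p=p_x$, $q=p_{x'}$ and $d=u-v$. Note that $\mathcal R$ contains the diagonal.

Assume statement 2. Use a binary output, with $M_x(1)=u$ and $M_{x'}(1)=v$. For every other input, if there is one, let the probability of output $1$ be
$$z=v+\frac{\lambda-p}{1-p-q}\,d\in[v,u].$$
Then $P_Y(1)=w$. Convexity gives $(w,z)\in\mathcal R$, and symmetry handles the other output.

Assume statement 1, and put $w_0=P_Y(S)$. If $v+pd\le w_0\le u-qd$, take $w=w_0$. This always happens when $K=2$. Otherwise, after complementing $S$ and exchanging $x$ and $x'$ if necessary, we may assume $w_0<v+pd$.

Let $z$ be the prior-weighted average of $M_{x''}(S)$ over the remaining inputs. Then $z<v$ and $(w_0,z)\in\mathcal R$. We show that $w=v+pd$ works.

The point $(w,u)$ lies between $(w_0,u)$ and $(u,u)$, so it is in $\mathcal R$. Next, put $c=(1-v)/(1-z)\in(0,1)$. Then
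$$c\,(w_0,z)+(1-c)(1,1)=\big(v+c(w_0-z),\,v\big)\in\mathcal R.$$
We have $w_0-z=p(u-z)+q(v-z)\ge p(u-z)$. Also $c(u-z)\ge d$, because
$$(1-v)(u-z)-d(1-z)=(v-z)(1-u)\ge0.$$
Hence $v+c(w_0-z)\ge w$, and $(w,v)$ lies between this point and $(v,v)$. ∎

*Proof of Proposition 1.* For $v\le w\le u$, the nontrivial LIP constraints on $(w,u)$ and $(w,v)$ are
$$u\le bw+\delta,\qquad w\le bv+\delta,$$
$$1-w\le b(1-u)+\delta,\qquad 1-v\le b(1-w)+\delta.$$
Put $A=\beta v+\delta$, $B=\beta(1-u)+\delta$ and $\phi(\lambda)=\max\{\lambda,1-b\lambda\}$. With $w=v+\lambda d$, these constraints become
$$\phi(\lambda)\,d\le A,\qquad \phi(1-\lambda)\,d\le B.\tag{10}$$
We have $\phi(\lambda)\ge\max\{\lambda,\theta\}$, with $\phi(\lambda)=\lambda$ for $\lambda\ge\theta$.

If $x<x'$, then $\lambda\ge p_1$ and $1-\lambda\ge p_2$. So (10) gives $sd\le A$, $td\le B$ and $d\le A+B$. Since $A+B=\beta(1-d)+2\delta$, the last inequality is equivalent to $d\le\tau$. The case $x>x'$ is symmetric.

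Conversely, (3) and $s+t\le1$ imply that the interval
$$\big[\max\{s,\,1-B/d\},\ \min\{1-t,\,A/d\}\big]$$
is nonempty. Any $\lambda$ in it lies in $[p_1,1-p_2]$ and satisfies (10). Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 1

Let $\gamma=e^{\epsilon'}$.

*From LIP to LDP.* Only events with $u>v$ can contribute to $E_\gamma$. Since $t\ge s$, Proposition 1 gives $d\le\tau$ and $v\ge(sd-\delta)_+/\beta$ for every ordered pair of inputs. Hence
$$u-\gamma v=d-(\gamma-1)v\le d-\frac{(\gamma-1)(sd-\delta)_+}\beta.$$
The right side is piecewise linear in $d$. On $[0,\tau]$, it is largest at $d=\min\{\tau,\delta/s\}$ or at $d=\tau$, and its maximum is (4).

For attainability, take either value of $d$ and set $v=(sd-\delta)_+/\beta$. The case $d=0$ is trivial. Otherwise, the first and third inequalities in (3) hold. By (2), $\delta\le\tau/2$, so $A=\max\{\delta,sd\}\le\tau/2$. Moreover $A+B\ge\beta(1-\tau)+2\delta=\tau$. Therefore
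$$B\ge\tau/2\ge\max\{td,\delta\}.$$
This gives the second inequality in (3), and also $u=v+d\le1$. By Proposition 1, the point is attained.

*From LDP to LIP.* The LDP constraints $u\le bv+\delta$ and $1-v\le b(1-u)+\delta$ have their corner at $v=1-u=(1-\delta)\theta$. Thus, as in [12], any two rows satisfy
$$E_\gamma(M_x\|M_{x'})\le h(\gamma):=\delta+(1-\delta)\theta(b-\gamma)_+\qquad(\gamma\ge1).$$
Equality holds for the row $(\delta,(1-\delta)b\theta,(1-\delta)\theta,0)$ and its reversal, in either order.

Write $P_Y=pM_x+(1-p)V$, where $p=p_x$ and $V$ is a mixture of the other rows. By convexity, $h$ also bounds the divergence between $V$ and $M_x$ in either order. With $\gamma_1=(\gamma-p)/(1-p)$,
$$E_\gamma(P_Y\|M_x)=(1-p)E_{\gamma_1}(V\|M_x)\le(1-p)h(\gamma_1).$$
The divergence $E_\gamma(M_x\|P_Y)$ vanishes if $\gamma p\ge1$. Otherwise it equals $(1-\gamma p)E_{\gamma_2}(M_x\|V)$, where $\gamma_2=\gamma(1-p)/(1-\gamma p)$. We have $\gamma_2\ge\gamma_1$, since
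$$\gamma(1-p)^2-(\gamma-p)(1-\gamma p)=p(\gamma-1)^2.$$
So both divergences are at most $(1-p)h(\gamma_1)$. This quantity is nonincreasing in $p$, and equals (5) at $p=p_1$. It is attained by giving the extremal row to symbol $1$ and its reversal to all other symbols. ∎

## Appendix C: Proof of Theorem 2

*Upper bound.* For two distributions $F,G$ on a finite set, let $\mathcal T(F,G)$ be the convex hull of the points $(G(S),F(S))$. Blackwell's theorem [18, Theorem 10] states that if $\mathcal T(F',G')\subseteq\mathcal T(F,G)$, then one channel maps $F$ to $F'$ and $G$ to $G'$.

The successive partial sums of $(G,F)$ in (7) are
$$(0,0),\ \ (0,\tfrac\delta s),\ \ (g,g+\tau),\ \ (1-\tau-g',1-g'),\ \ (1-\tfrac\delta t,1),\ \ (1,1).$$
They form a concave chain. Its segments lie on the lines $v=0$, $sd=A$, $d=\tau$, $td=B$ and $u=1$. Hence every point of the unit square above the diagonal that satisfies (3) lies in $\mathcal T(F,G)$. By Proposition 1 and complementation,
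$$\mathcal T(M_x,M_{x'})\subseteq\mathcal T(F,G)$$
for every $(\epsilon,\delta)$-LIP mechanism and all $x<x'$.

Fix $x<x'$. For each round and each history, Blackwell's theorem gives a channel taking $(F_i,G_i)$ to rows $x$ and $x'$ of the mechanism used. Apply these channels in sequence to independent samples. This maps $\bigotimes_iF_i$ and $\bigotimes_iG_i$ to the laws of $Y_1^n$ under $x$ and $x'$. Data processing gives the bound in both orders.

*Construction.* We treat one round. Take any two symbols with masses $p\le s$ and $q\le t$ such that $r=1-p-q\ge\theta$. Put
$$\xi=\frac{1-p/s}r,\qquad \xi'=\frac{1-q/t}r.$$
Give these symbols the rows $F$ and $G$, and give every other symbol the row
$$H=\big(\delta\xi,\ g(1+\beta\xi),\ m(1+\beta/r),\ g'(1+\beta\xi'),\ \delta\xi'\big).$$
Direct substitution shows that
$$pF+qG+rH=W:=(\delta,\ bg,\ bm,\ bg',\ \delta).$$
The entries of $W$ sum to $2\delta+b(1-\tau)=1$. So $H$ is a distribution and $P_Y=W$.

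Since $R\le b^2$ and $1/s\le b+1$, we have
$$E_b(W\|F)=\delta,\qquad E_b(F\|W)=\delta(1/s-b)_+\le\delta.$$
The same bounds hold for $G$.

For $H$, the numbers $\xi$, $\xi'$ and $1/r$ lie in $[0,b+1]$. So $W/b\le H\le bW$ on the three middle outputs. It follows that
$$E_b(H\|W)=\delta\big[(\xi-b)_++(\xi'-b)_+\big],$$
$$E_b(W\|H)=\delta\big[(1-b\xi)_++(1-b\xi')_+\big].$$
Because $s,t\le1/2$, we have $\xi+\xi'\le2$, so the first expression is at most $\delta$. The second is always at most $2\delta$. It is at most $\delta$ if $\delta=0$ or $b(\xi+\xi')\ge1$. For symbols $1$ and $2$, this is condition (8).

Running these mechanisms independently produces the rows $\bigotimes_iF_i$ and $\bigotimes_iG_i$, and therefore attains $\Delta_n$. ∎

## Appendix D: Proof of Theorem 3 and Corollary 2

*Upper bound.* Fix an output sequence of positive probability. It determines the mechanism $M^{(i)}$ of each round. Let
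$$L_i(x)=\frac{M^{(i)}_x(y_i)}{\sum_{x'}p_{x'}M^{(i)}_{x'}(y_i)},\qquad \rho_i(x)=b_iL_i(x)=1+\beta_iN_i(x),$$
where the last equality defines $N_i$. Expectations below are over $X$ drawn from the prior.

The LIP constraint gives $0\le N_i\le1/\theta_i$. Also $\mathbb EN_i=1$, which gives $N_i\le1/p_1$ (compare [7, Proposition 2]). Hence $1\le\rho_i\le R_i$.

Put $T_j=\mathbb E\prod_{i\le j}\rho_i$ and $\Pi_j=\prod_{i\le j}R_i$, with $T_0=\Pi_0=1$. The posterior-to-prior ratio at $x$ is $\prod_i\rho_i(x)/T_n$, which lies in $[1/T_n,\Pi_n/T_n]$. Moreover,
$$T_j-T_{j-1}=\beta_j\,\mathbb E\Big[N_j\prod_{i<j}\rho_i\Big]\in[\beta_j,\ \beta_j\Pi_{j-1}].\tag{11}$$
Summing gives $1+\sum_j\beta_j\le T_n\le\Psi$. So the ratio is at least $1/\Psi$.

For the other side, use Cauchy–Schwarz and $\beta_j\ge\sqrt{R_j}-1$:
$$\Psi\Big(1+\sum_j\beta_j\Big)\ge\Big(1+\sum_j\beta_j\sqrt{\Pi_{j-1}}\Big)^2\ge\Big(1+\sum_j\big(\sqrt{\Pi_j}-\sqrt{\Pi_{j-1}}\big)\Big)^2=\Pi_n.$$
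Thus $\Pi_n/T_n\le\Psi$, which proves (9). For $n\ge2$, the Cauchy–Schwarz step is strict because $\Pi_1>1$.

*Attainability.* Given the nested sets, use binary mechanisms with
$$M^{(i)}_x(1)=\frac{s_i+\beta_i\mathbf 1\{x\in\mathcal A_i\}}{b_i}.$$
Output $1$ has probability $s_i$. The possible posterior-to-prior ratios are $1/b_i$, $R_i/b_i$ and $(1+\beta_i/(1-s_i))/b_i$. All lie in $[1/b_i,b_i]$, since $s_i\ge\theta_i$ and $1-s_i\ge\theta_i$.

At the all-ones output, $N_i=\mathbf 1_{\mathcal A_i}/s_i$. By nestedness, each increment in (11) reaches its upper limit, so $T_n=\Psi$. Any $x\notin\mathcal A_1$ then has ratio $1/\Psi$.

*Necessity.* Let the budgets be equal, let $n\ge2$, and suppose equality holds in (9). Since $\Pi_n/T_n<\Psi$, some output must have $T_n=\Psi$. By (11) with $j=2$, $N_2(x)>0$ implies $N_1(x)=1/s$. Exchanging the labels of the two rounds, $N_1(x)>0$ implies $N_2(x)=1/s$. So $N_1$ takes only the values $0$ and $1/s$. As $\mathbb EN_1=1$, its support has mass $s$. ∎

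*Proof of Corollary 2.* We reduce from Partition [19], which asks whether positive integers $c_1,\dots,c_k$ with sum $2C$ have a subset with sum $C$. Take the prior proportional to $(c_1,\dots,c_k,2C,5C)$, whose total weight is $9C$.

For $\epsilon=\ln2$ we have $s=1/3$, $R=4$ and $\Psi=6$. A set of mass $1/3$ has weight $3C$. It must omit the weight $5C$ and include the weight $2C$. Such a set therefore exists exactly when the Partition instance is solvable. Theorem 3 completes the reduction. ∎

## Appendix E: Proof of Theorem 4

Here $s=t=\theta$ and $\delta=0$. After deleting null outputs, (7) becomes
$$F=\big(b\theta,\ (1-2\theta)/b,\ \theta/b\big),$$
and $G$ is its reversal. Under $F$, the variable $\ln(F/G)$ has mean $\mu$ and variance $\sigma^2>0$. Let $Z_n$ be a sum of $n$ independent copies. By the Berry–Esseen theorem, for a constant $C$ and all $z$,
$$\big|\Pr(Z_n>n\mu+\sigma\sqrt n\,z)-Q(z)\big|\le C/\sqrt n.\tag{12}$$

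Write $\mathbf M_x$ for the law of $Y_1^n$ under input $x$, and put $\overline{\mathbf M}=\sum_xp_x\mathbf M_x$. Let $\gamma=e^{\epsilon'}$ and $z_\eta=Q^{-1}(\eta/(1-p_1))$.

Suppose a random variable $L\in[1/b,b]$ has mean one. The expectation of any convex function of $L$ is largest when $L$ takes only the endpoint values, and then $\Pr(L=b)=\theta$. Hence
$$\mathbb E[-\ln L]\le\kappa,\qquad \mathbb E[L\ln L]\le\kappa,\qquad \kappa:=\epsilon(1-2\theta)=\frac{(1-\theta)\mu}2.\tag{13}$$
This applies to the ratio $L(x,y)=M_x(y)/P_Y(y)$ of one $\epsilon$-LIP mechanism in two ways. We may fix $y$ and draw $x$ from the prior, or fix $x$ and draw $y$ from $P_Y$.

*Step 1: One direction is negligible.* By Jensen's inequality and (13),
$$\ln\frac{\mathbf M_x(y_1^n)}{\overline{\mathbf M}(y_1^n)}\le\sum_i\Big[\ln L_i(x,y_i)-\sum_{x'}p_{x'}\ln L_i(x',y_i)\Big]\le n\kappa+\sum_i\ln L_i(x,y_i).$$
Under $\mathbf M_x$, each term of the last sum lies in $[-\epsilon,\epsilon]$ and has conditional mean at most $\kappa$. Since $2\kappa<\mu$, Azuma's inequality shows that $E_\gamma(\mathbf M_x\|\overline{\mathbf M})\to0$ whenever $\epsilon'=n\mu+O(\sqrt n)$. The convergence is uniform over adaptive compositions.

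*Step 2: Adaptive upper bound.* Convexity and Theorem 2 give
$$E_\gamma(\overline{\mathbf M}\|\mathbf M_x)\le\sum_{x'\ne x}p_{x'}E_\gamma(\mathbf M_{x'}\|\mathbf M_x)\le(1-p_1)\Pr(Z_n>\epsilon').\tag{14}$$
Together with (12) and Step 1, this yields $\epsilon_n^{\rm ad}(\eta)\le n\mu+\sigma\sqrt n\,z_\eta+O(1)$.

*Step 3: Adaptive lower bound.* In the first $\ell=\lceil c\ln n\rceil$ rounds, use $K$-ary $\epsilon$-LDP randomized response, which is $\epsilon$-LIP. Let $J$ be the most frequent output. By Hoeffding's inequality, for a large enough constant $c$, $J$ equals the input with probability at least $1-1/n$ under every input.

If $J\ne1$, use in the remaining $N=n-\ell$ rounds the mechanism of Appendix C with row $F$ at $J$ and row $G$ at $1$. This is allowed because $p_J,p_1\le\theta$ and $1-p_J-p_1\ge1/2$. If $J=1$, release a constant. For a threshold $T$, consider the event
$$S=\Big\{J\ne1,\ \sum_{i>\ell}\ln\frac{F(Y_i)}{G(Y_i)}>T\Big\}.$$
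Markov's inequality gives $\mathbf M_1(S)\le e^{-T}$. On the other hand,
$$\overline{\mathbf M}(S)\ge(1-p_1)(1-1/n)\Pr(Z_N>T).$$
At $\epsilon'=T-\ln n$, we therefore have
$$E_\gamma(\overline{\mathbf M}\|\mathbf M_1)\ge(1-p_1)\Pr(Z_N>T)-2/n.$$
Take $T=N\mu+\sigma\sqrt N\,z_\eta-C'$ with $C'$ a large constant. By (12), the right side exceeds $\eta$ for all large $n$. Hence
$$\epsilon_n^{\rm ad}(\eta)\ge T-\ln n=n\mu+\sigma\sqrt n\,z_\eta-O(\ln n).$$

*Step 4: Non-adaptive upper bound.* Fix $x$, and let $D$ denote relative entropy. For one mechanism, with $Y\sim P_Y$, (13) gives
$$\sum_{x'}p_{x'}D(M_{x'}\|M_x)=\sum_{x'}p_{x'}\mathbb E\big[L(x',Y)\ln L(x',Y)\big]-\mathbb E\ln L(x,Y)\le(1-\theta)\mu.$$
Relative entropy adds over non-adaptive rounds. By Markov's inequality, the set
$$\mathcal B=\{x':D(\mathbf M_{x'}\|\mathbf M_x)\ge n\mu-n^{2/3}\}$$
has prior mass at most $1-\theta+o(1)$.

Fix $z>Q^{-1}(\eta/(1-\theta))$ and set $\epsilon'=n\mu+\sigma\sqrt n\,z$. For $x'\notin\mathcal B$, the log-likelihood ratio under $\mathbf M_{x'}$ is a sum of independent terms in $[-2\epsilon,2\epsilon]$, with mean below $n\mu-n^{2/3}$. Hoeffding's inequality gives $E_\gamma(\mathbf M_{x'}\|\mathbf M_x)=o(1)$. For $x'\in\mathcal B$, Theorem 2 and (12) bound this divergence by $Q(z)+o(1)$.

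The first inequality in (14) now gives
$$E_\gamma(\overline{\mathbf M}\|\mathbf M_x)\le(1-\theta)Q(z)+o(1),$$
uniformly over non-adaptive compositions. This is below $\eta$ for large $n$, and Step 1 handles the other direction. Letting $z$ decrease to $Q^{-1}(\eta/(1-\theta))$ completes the proof. ∎

## References

[1] B. Jiang, M. Seif, R. Tandon, and M. Li, "Context-aware local information privacy," *IEEE Trans. Inf. Forensics Security*, vol. 16, pp. 3694–3708, 2021.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006, pp. 265–284.

[3] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, vol. 40, no. 3, pp. 793–826, 2011.

[4] F. du Pin Calmon and N. Fawaz, "Privacy against statistical inference," in *Proc. Allerton*, 2012, pp. 1401–1408.

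[5] B. Jiang, M. Li, and R. Tandon, "Context-aware data aggregation with localized information privacy," in *Proc. IEEE CNS*, 2018.

[6] M. A. Zarrabian, N. Ding, and P. Sadeghi, "On the lift, related privacy measures, and applications to privacy–utility trade-offs," *Entropy*, vol. 25, no. 4, 2023.

[7] L. Grosse, S. Saeidian, P. Sadeghi, T. J. Oechtering, and M. Skoglund, "Quantifying privacy via information density," 2024, *arXiv:2402.12967*.

[8] S. Saeidian, L. Grosse, P. Sadeghi, M. Skoglund, and T. J. Oechtering, "Information density bounds for privacy," 2024, *arXiv:2407.01167*.

[9] L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund, "Contraction and statistical inference under privacy for uniformly bounded distributions," 2026, *arXiv:2609.28297*.

[10] K.-H. Ngo, J. Östman, and A. Graell i Amat, "On local mutual-information privacy," in *Proc. IEEE ITW*, 2024, pp. 31–36.

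[11] B. Jiang, M. Li, and R. Tandon, "Online context-aware data release with sequence information privacy," 2023, *arXiv:2307.14388*.

[12] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, pp. 4037–4049, 2017.

[13] E. Ghazi and I. Issa, "Total variation meets differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2024, *arXiv:2311.01553*.

[14] C. Cadir, S. Najib, and Y. Y. Shkel, "Composition theorems for multiple differential privacy constraints," 2026, *arXiv:2603.20968*.

[15] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *Proc. NeurIPS*, 2018.

[16] J. Murtagh and S. Vadhan, "The complexity of computing the optimal composition of differential privacy," *Theory Comput.*, vol. 14, no. 8, pp. 1–35, 2018.

[17] J. Dong, D. Durfee, and R. Rogers, "Optimal differential privacy composition for exponential mechanisms," in *Proc. ICML*, 2020.

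[18] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, no. 2, pp. 265–272, 1953.

[19] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972, pp. 85–103.
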